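# On the dynamics of over-parameterized tensor decomposition: global convergence from small initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for over-parameterized tensor decomposition beyond lazy training either assume an orthogonal target or alter the algorithm, by rescaling the gradient and re-initializing components. We show that ordinary gradient flow from a small Gaussian initialization needs neither alteration. The proof uses the finite-time blow-up that Chen and Luo found in the effective dynamics of three-layer networks: on a long non-optimal plateau, some neuron would blow up, which is impossible. For sums of homogeneous neurons of degree at least three with a coercive objective, we prove convergence to a global minimizer for every target, at a fixed width and for all sufficiently small initialization scales. For low-rank tensors the width does not depend on the dimension. Coercivity is automatic for sums of even tensor powers and follows from an arbitrarily small penalty otherwise. Without coercivity, we prove global convergence of the loss for almost every target in an explicit range of scales below the mean-field scale.

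## 1 Introduction

The scale of the initialization decides how an over-parameterized model learns. Consider a sum of $m$ neurons, each homogeneous of degree $p$, with initial weights of size $\varepsilon$. Large scales give lazy training [5], and $\varepsilon=m^{-1/p}$ is the mean-field scale [4]. Below it lies the condensed regime [13], where a few neurons grow while the others stay small. Width alone does not guarantee success in this regime: wide two-layer ReLU networks, for which $p=2$, can converge to spurious stationary points [2].

Tensor decomposition is the basic example with $p\ge3$. Wang, Wu, Lee, Ma and Ge [16] showed that lazy training needs $\Omega(d^{l-1})$ components to fit even a rank-one tensor of order $l$ in dimension $d$. They also identified two obstacles to doing better. The origin is a saddle of high order, and spurious local minima exist at arbitrarily large width. Their algorithm avoids these obstacles by making the model 2-homogeneous and re-initializing a component in every epoch. This leaves a basic question open: *does the unmodified flow decompose a general low-rank tensor with far fewer components than lazy training?*

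We answer it using the key idea of Chen and Luo [3]. They showed that the small weights of a three-layer network ascend a cubic energy and blow up in finite time, unlike those of a two-layer network. We apply this idea on every plateau of training. A neuron of size $s$ needs time of order $s^{-(p-2)}$ to move appreciably, and a well-oriented one blows up within a time of the same order. A Gaussian sample contains neurons of many sizes, so it holds a reserve that earlier plateaus have barely disturbed. This reserve does the work of re-initialization. Our contributions are the following.

1. For a coercive objective and every target, gradient flow converges to a global minimizer with probability at least $1-Ce^{-cm}$, for all sufficiently small $\varepsilon$ (Theorem 1).
2. A tensor of rank $r$ is learned to any prescribed accuracy at a width that depends on the rank, the order and the accuracy, but not on $d$. No orthogonality or incoherence is assumed. For sums of even tensor powers, no penalty is needed (Theorem 2).
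3. Without a penalty, components may diverge while cancelling each other. For almost every target, the loss still converges to its infimum when $\varepsilon=m^{-\beta}$ with $\frac1p<\beta<\frac1p+\frac1{p-2}$ (Theorem 3).

Our constants are not explicit. In particular, we do not recover the polynomial dependence on $r$ that [16] obtains for the altered algorithm.

Section 2 reviews earlier work. Section 3 sets up the model and proves a robust blow-up property. Section 4 introduces the reserve condition and proves Theorems 1 and 2. The Appendix treats objectives that are not coercive.

## 2 Related Works

The closest work is [16], which reaches accuracy $\eta$ with $O(r^{2.5l}\eta^{-5}\log(d/\eta))$ components. Besides the two alterations above, it uses a penalty and a rule that switches the scaling of each component. We borrow two ideas from it: a small fresh component can escape a bad critical point, and directions orthogonal to the target stay small. Ge, Ren, Wang and Zhou [7] analyze a modified flow for orthogonal fourth-order tensors. For the unmodified flow, Razin, Maman and Cohen [15] study incremental learning and the initial rank-one phase. Yarotsky, Golikov and Gusev [17] determine the whole limiting trajectory for targets that are diagonal in orthonormal bases. Their description is much finer than ours for those targets, but it relies on orthogonality.

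Chizat and Bach [4] prove that limits of certain mean-field flows are optimal, provided the limits exist. Petit, Poon and Peyré [14] extend this conditional theorem to further models of at most quadratic growth. As in these works, we use a regular level set as a barrier. The optimality certificate in Proposition 1 is that of Haeffele and Vidal [8], who study the landscape when the model and the penalty have the same degree.

Related to [3], Kumar and Haupt [9] describe the early dynamics of networks of degree above two. Kunin et al. [10] model later training as an alternation between dormant and active neurons. We do not need to identify such a limiting process, so we make no nondegeneracy assumption on the critical points that the flow visits.

## 3 Preliminaries

### 3.1 Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathbb S$ for the unit sphere of $\mathbb R^D$, and $\nabla_{\mathbb S}$ for the gradient on it. Constants $c,C>0$ may change from line to line.

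We use the following facts about semialgebraic sets and functions [1, 6].

* Sets defined from semialgebraic sets by quantifiers are semialgebraic. A semialgebraic set has finitely many components, each connected by piecewise $C^1$ semialgebraic paths. It has an interior point if its measure is positive.
* In a semialgebraic family of sets, the number of components is uniformly bounded. So is the number of intervals of monotonicity in a family of functions of one variable.
* Semialgebraic choice functions exist. A semialgebraic function is $C^1$ on the cells of a cylindrical decomposition. In one variable it grows at most polynomially.
* A $C^1$ semialgebraic function on a Euclidean space or a sphere has finitely many critical values.

We also use the Łojasiewicz inequality [11]. If $L$ is $C^1$ and semialgebraic, $\mathcal K$ is compact and $v\in\mathbb R$, then $|\nabla L|\ge c|L-v|^a$ on $\mathcal K$ wherever $|L-v|$ is small, for some $a\in(0,1)$. Thus a piece of gradient trajectory in $\mathcal K$ on which $|L-v|\le\eta$ satisfies, for small $\eta$,
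$$\text{length}\le C\eta^{1-a}.\tag{1}$$
In particular, bounded trajectories converge to critical points.

### 3.2 Problem Formulation

A neuron is a map $\Phi:\mathbb R^D\to\mathbb R^n$. The following assumption holds throughout.

**Assumption 1 (neurons).** The map $\Phi$ is semialgebraic and has a locally Lipschitz derivative. For an integer $p\ge3$, it satisfies $\Phi(s\theta)=s^p\Phi(\theta)$ for all $s\ge0$. We put $q=p-2$.

The main examples are the tensor models
$$\Phi(w)=w^{\otimes p},\qquad \Phi(a,w)=a\,w^{\otimes(p-1)},\qquad \Phi(w_1,\dots,w_p)=w_1\otimes\cdots\otimes w_p,\tag{2}$$
with vectors in $\mathbb R^d$ and $a\in\mathbb R$. The second is the unmodified model of [16]. Assumption 1 also covers tensor completion and sensing, and squared-ReLU units and linear attention heads on a finite sample.

For a target $y\in\mathbb R^n$, a penalty $\lambda\ge0$ and parameters $\Theta=(\theta_1,\dots,\theta_m)$, let
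$$f=\sum_i\Phi(\theta_i),\qquad R=y-f,\qquad L(\Theta)=\tfrac12|R|^2+\lambda\sum_i|\theta_i|^p .$$
Let $L^*$ be the infimum of $L$ over all parameters and all widths. We study
$$\dot\Theta=-\nabla L(\Theta),\qquad \theta_i(0)=\varepsilon\xi_i,\qquad \xi_i\sim\mathcal N(0,I_D)\text{ independent}.$$
The flow exists for all time, because $|\Theta(t)-\Theta(0)|^2\le tL(\Theta(0))$.

Define the energy
$$E_R(\theta)=\langle R,\Phi(\theta)\rangle-\lambda|\theta|^p .$$
Each neuron obeys $\dot\theta_i=\nabla E_R(\theta_i)$. The normalized neurons $x_i(t)=\varepsilon^{-1}\theta_i(\varepsilon^{-q}t)$ satisfy, in this slow time,
$$\dot x_i=\nabla E_{R(t)}(x_i),\qquad x_i(0)=\xi_i,\qquad \dot L=-\varepsilon^p\sum_i|\dot x_i|^2.\tag{3}$$
When $R$ is constant, this is an effective dynamics of the kind studied in [3].

### 3.3 Blow Up

We first show that the number of possible plateau heights does not grow with the width.

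**Proposition 1 (critical values).** There is $K=K(\Phi)$ such that, for every $y$ and $\lambda$, the objectives of all widths together have at most $K$ critical values. Moreover, there is $\rho=\rho(\Phi,y,\lambda)>0$ such that every critical point with $L>L^*$ satisfies $\max_{\mathbb S}E_R\ge\rho$.

*Proof.* A point is critical exactly when $\nabla E_R(\theta_i)=0$ for all $i$. Apply Carathéodory's theorem for cones to the vectors $(\Phi(\theta_i),|\theta_i|^p)\in\mathbb R^{n+1}$. Their sum is a nonnegative combination of at most $n+1$ of them. Absorb the coefficients by rescaling those neurons. The resulting point has width $n+1$ and the same $R$ and $L$, and it is critical by homogeneity. At width $n+1$, the sets of critical values are finite and form a semialgebraic family in $(y,\lambda)$. This gives $K$.

At a critical point $\Theta$, Euler's identity gives $E_R(\theta_i)=0$. By convexity of the square, any $\Theta^\circ$ of any width satisfies
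$$L(\Theta)-L(\Theta^\circ)\le\sum_jE_R(\theta_j^\circ)\le\Big(\max_{\mathbb S}E_R\Big)\sum_j|\theta_j^\circ|^p .$$
If there are critical values above $L^*$, fix $\Theta^\circ$ with $L(\Theta^\circ)$ below the smallest of them. This gives $\rho$. ∎

Next we show that a positive energy causes blow-up even when the equation holds only approximately.

**Proposition 2 (blow up).** Given $Y,\rho>0$, there is $\sigma_0>0$ with the following property. Let $|\bar R|\le Y$, and let $x:[0,t_1]\to\mathbb R^D$ be a $C^1$ curve with $E_{\bar R}(x(0))\ge\rho|x(0)|^p>0$. Suppose that
$$|\dot x-\nabla E_{\bar R}(x)|\le\sigma_0|x|^{p-1}\quad\text{whenever }|x|\ge|x(0)|/2 .$$
Then $t_1\le2/(\rho|x(0)|^q)$.

*Proof.* First fix $\bar R$, write $E=E_{\bar R}$, and assume only that $E(x(0))\ge\frac\rho2|x(0)|^p>0$. Choose $a\in(\rho/4,\rho/2)$ that is not a critical value of $E|_{\mathbb S}$. Then $|\nabla_{\mathbb S}E|\ge k>0$ on $\mathbb S\cap\{E=a\}$. With $\omega=x/|x|$, we have
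$$\frac{d}{dt}E(\omega)\ge|x|^q\,|\nabla_{\mathbb S}E(\omega)|\big(|\nabla_{\mathbb S}E(\omega)|-\sigma_0\big),\qquad \frac{d}{dt}|x|\ge\big(pE(\omega)-\sigma_0\big)|x|^{q+1}.$$
Take $\sigma_0<\min(k,\rho/4)$. Then $E(\omega)$ cannot fall to $a$, and $\frac d{dt}|x|\ge\frac\rho2|x|^{q+1}$. Hence $|x|^{-q}$ decreases at rate at least $\rho/2$, which gives the bound.

After $\sigma_0$ is halved, the proposition as stated holds for all residuals in a neighborhood of $\bar R$, since their energies are close to $E$ in $C^1$ on the unit ball. Compactness of $\{|\bar R|\le Y\}$ gives a uniform $\sigma_0$. ∎

## 4 Reserve Condition

We do not know when a plateau will occur or what its residual will be. We therefore prepare finitely many sets of initial values that cover all possibilities.

**Definition 1 (approximate solution).** A $C^1$ curve $x$ is a *$\sigma$-solution* for a residual path $R(\cdot)$ if $|\dot x-\nabla E_{R(t)}(x)|\le\sigma|x|^{p-1}$ whenever $|x|\ge\sigma$.

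**Proposition 3 (reserve).** Given $Y,\rho,T>0$ and an integer $J\ge1$, there are $\sigma>0$, times $0<t_0<\dots<t_J=T$, and a finite family $\mathcal B$ of open balls in $\mathbb R^D$ with the following property. Let $|R(t)|\le Y$ on $[0,T]$. Suppose that, for some $j\ge1$ and some $|\bar R|\le Y$,
$$|R(t)-\bar R|\le\sigma\ \text{ on }[t_{j-1},t_j],\qquad\max_{\mathbb S}E_{\bar R}\ge\rho .$$
Then some ball in $\mathcal B$ contains no initial point of a $\sigma$-solution defined on $[0,T]$.

*Proof.* Let $A=1+\max\{|\nabla E_R(\omega)|:|R|\le Y,\ \omega\in\mathbb S\}$. By uniform continuity, there is $\kappa\in(0,1/4)$ such that
$$|\bar R|\le Y,\quad \omega\in\mathbb S,\quad E_{\bar R}(\omega)\ge\rho,\quad|x-\omega|\le2\kappa\quad\Longrightarrow\quad E_{\bar R}(x)\ge\tfrac\rho2|x|^p .$$
Put $c_1=\kappa/(2^{p-1}A)$ and $C_1=2^{q+2}/\rho$, and fix $b>1+C_1/c_1$. Define
$$t_j=Tb^{j-J},\qquad s_j=(c_1/t_{j-1})^{1/q}.$$
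Let $\mathcal B$ consist of the balls with center $s_j\omega$ and radius $\kappa s_j/2$, for $1\le j\le J$ and $\omega$ in a finite $\kappa/2$-net of $\mathbb S$. Take $\sigma\le\min(1,s_J/4)$.

Let $\omega^*$ maximize $E_{\bar R}$ on $\mathbb S$. One of the balls lies within distance $\kappa s_j$ of $s_j\omega^*$. Suppose that a $\sigma$-solution on $[0,T]$ starts in it. While the solution is within $2\kappa s_j$ of $s_j\omega^*$, its speed is less than $A(2s_j)^{p-1}$. It therefore moves by at most $\kappa s_j$ up to time $t_{j-1}$. At that time, $|x|\ge s_j/2$ and $E_{\bar R}(x)\ge\frac\rho2|x|^p$.

On $[t_{j-1},t_j]$ we have $|\dot x-\nabla E_{\bar R}(x)|\le C\sigma|x|^{p-1}$ whenever $|x|\ge s_j/4$. For small $\sigma$, Proposition 2 with $\rho/2$ in place of $\rho$ gives
$$t_j-t_{j-1}\le C_1s_j^{-q}=(C_1/c_1)\,t_{j-1}.$$
This contradicts the choice of $b$. ∎

**Definition 2 (reserve condition).** The initialization satisfies the *reserve condition* for $\mathcal B$ if every ball of $\mathcal B$ contains some $\xi_i$, and $\sum_i|\xi_i|^2\le2mD$.

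Each ball has positive Gaussian measure, and the second requirement fails with probability at most $e^{-mD/8}$. The reserve condition thus holds with probability at least $1-Ce^{-cm}$, where $c$ and $C$ depend only on $\mathcal B$.

### 4.1 Global Convergence

It remains to find an interval on which the residual is almost constant.

**Proposition 4 (plateau).** Fix the width. Suppose that $L$ has at most $K$ critical values, and let $\mathcal K$ be a compact sublevel set of $L$. For every $\delta>0$ there is $\tau>0$ with the following property. Given a gradient trajectory in $\mathcal K$ and consecutive time intervals $I_1,\dots,I_{2K+1}$ of length at least $\tau$, there is one interval on which the trajectory stays within $\delta$ of a single critical point in $\mathcal K$.

*Proof.* Each $I_j$ contains a time $s_j$ with $|\nabla L(\Theta(s_j))|^2\le\max_{\mathcal K}L/\tau$. By compactness, $\Theta(s_j)$ is within $o(1)$ of a critical point $\bar\Theta_j\in\mathcal K$ as $\tau\to\infty$, uniformly over trajectories. The loss decreases and there are finitely many critical values, so $L(\bar\Theta_j)$ is nonincreasing in $j$ for large $\tau$.

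There are $K+1$ odd indices. Hence $L(\bar\Theta_j)=L(\bar\Theta_{j+2})=v$ for some $j$. On $[s_j,s_{j+2}]\supset I_{j+1}$ we have $|L-v|=o(1)$. By (1), this piece of the trajectory has length $o(1)$. ∎

The number of intervals does not depend on $m$. The Łojasiewicz constants do depend on $m$, but they only affect how small $\varepsilon$ must be.

**Assumption 2 (coercivity).** Either $\lambda>0$, or there is $z\in\mathbb R^n$ with $\langle z,\Phi(\omega)\rangle>0$ for all $\omega\in\mathbb S$.

In both cases the sublevel sets of $L$ are compact. The second case holds for $\Phi(w)=w^{\otimes p}$ with $p$ even, by taking $z=I^{\otimes p/2}$.

**Theorem 1 (global convergence and condensation).** Let $y$ be any target, suppose that Assumption 2 holds, and fix $\Lambda>0$. There are $c,C>0$, independent of $m$, and thresholds $\varepsilon_0(m)>0$ such that the following statements hold with probability at least $1-Ce^{-cm}$.

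1. For every $0<\varepsilon\le\varepsilon_0(m)$, the flow converges to a point with $L=L^*$.
2. As $\varepsilon\to0$, we have $L(\Theta(\varepsilon^{-q}))\to L^*$.
3. As $\varepsilon\to0$, every neuron with $|\xi_i|\le\Lambda$ satisfies $\sup_{t\ge0}|\theta_i(t)|\to0$.

*Proof.* Put $Y=|y|+1$, and take $K$ and $\rho$ from Proposition 1. With $A$ as in the proof of Proposition 3, choose $T\le1$ such that $A(2\Lambda)^{p-1}T\le\Lambda$. Apply Proposition 3 with $J=2K+1$, and assume the reserve condition. All estimates below are uniform on this event.

For small $\varepsilon$, the trajectory lies in the compact set $\{L\le Y^2/2\}$, so $|R|\le Y$. Apply Proposition 4 to the intervals $\varepsilon^{-q}[t_{j-1},t_j]$. As $\varepsilon\to0$, the trajectory stays within $o(1)$ of a critical point $\bar\Theta$ on one of them.

Suppose that $L(\bar\Theta)>L^*$. Then its residual satisfies $\max_{\mathbb S}E_{\bar R}\ge\rho$. By Proposition 3, some ball of $\mathcal B$ contains no initial point of a solution of (3) on $[0,T]$. But that ball contains some $\xi_i$, and $x_i$ exists for all time. Hence $L(\bar\Theta)=L^*$, and
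$$L(\Theta(T\varepsilon^{-q}))\le L^*+o(1).$$
This proves statement 2. The trajectory converges to a critical point and there are finitely many critical values, so statement 1 follows.

If $|\xi_i|\le\Lambda$, the choice of $T$ gives $|\theta_i|\le2\Lambda\varepsilon$ up to time $T\varepsilon^{-q}$. By (1) with $v=L^*$, the rest of the trajectory has length $o(1)$. This proves statement 3. ∎

Since $\Lambda$ is arbitrary, a sufficiently wide model learns the target with an arbitrarily small fraction of its neurons.

### 4.2 Width Independent of the Dimension

For a low-rank tensor, the reserve is needed only in the subspace spanned by the target.

**Theorem 2 (tensor decomposition).** For every $p\ge3$, $r\ge1$ and $\eta\in(0,1)$, there are $c,C>0$, depending only on $(p,r,\eta)$, with the following property. Consider a model in (2), in any dimension $d$, and a target
$$y=\sum_{j=1}^r\Phi(\theta_j^*),\qquad0<|y|\le1.$$
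With probability at least $1-Ce^{-cm}$,
$$|y-f(\Theta(t))|\le\eta\qquad\text{for all }t\ge\varepsilon^{-(p-2)}\tag{4}$$
in each of the following cases.

(a) The model is $\Phi(w)=w^{\otimes p}$ with $p$ even, $\lambda=0$, and $\varepsilon\le\varepsilon_0/d$. Here $\varepsilon_0>0$ depends only on $p,m,\eta$ and the Gram matrix of the $\theta_j^*$.

(b) The model is any of the three, $0<\lambda\le\lambda_0d^{-q/2}$, and $\varepsilon$ is sufficiently small. Here $\lambda_0>0$ depends only on $p,r,m,\eta$.

In case (a), the flow converges to an exact decomposition of $y$ if $\eta$ is below a threshold depending only on $p$ and the Gram matrix.

*Proof.* Let $V\subset\mathbb R^d$ be the span of all vectors appearing in the $\theta_j^*$, so that $\dim V\le pr$. Call the same model on $V$ the *reduced model*. Up to isometry, there are finitely many reduced models for given $p$ and $r$. Write $\theta_i=v_i+z_i$, where $v_i$ is a parameter of the reduced model and $z_i$ collects the components in $V^\perp$.

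**Step 1: the orthogonal components.** Expand
$$\Phi(v+z)=\sum_{k=0}^p\Phi_k(v,z),\qquad f_k=\sum_i\Phi_k(v_i,z_i),$$
where $\Phi_k$ has degree $k$ in $z$. Different $k$ give mutually orthogonal tensors, and $y$ lies in the subspace with $k=0$. Thus
$$L=\tfrac12|y-f_0|^2+\tfrac12\sum_{k\ge1}|f_k|^2+\lambda\sum_i|\theta_i|^p .$$
For $\zeta=\sum_i|z_i|^2$, Euler's identity in $z$ gives
$$\tfrac12\dot\zeta=-\sum_{k\ge1}k|f_k|^2-\lambda p\sum_i|\theta_i|^q|z_i|^2\le0.\tag{5}$$
The right side vanishes at a critical point, and this forces all $z_i=0$. In case (b) this is immediate. In case (a) it follows from $f_p=\sum_iz_i^{\otimes p}=0$ with $p$ even. Every critical point is therefore a critical point of the reduced model. By Proposition 1, there are at most $K=K(p,r)$ critical values.

**Step 2: the reserve.** The reduced model has a decomposition $y=\sum_j\Phi(\theta_j^\circ)$ with $\sum_j|\theta_j^\circ|^p\le N$, where $N=N(p,r)$. For even powers, take $\theta_j^\circ=\theta_j^*$ and use $\sum_j|\theta_j^*|^{2p}\le|y|^2$. In the other cases the range of $\Phi$ is closed under negation, so we can expand $y$ in a fixed basis consisting of values of $\Phi$.

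Apply Proposition 3 to the reduced model with zero penalty, and with
$$Y=2,\qquad T=1,\qquad J=2K+1,\qquad\rho=\eta^2/(4N).$$
The resulting $\sigma$ and $\mathcal B$ do not depend on $d$. With probability at least $1-Ce^{-cm}$, each ball contains the reduced part of some $\xi_i$, and $\sum_i|\xi_i|^2\le2pmd$. We work on this event. By (5), $\zeta\le2pmd\,\varepsilon^2$ at all times. Take $\lambda_0\le1$. For small $\varepsilon\sqrt d$, the trajectory then lies in the compact set $\{L\le1\}$.

**Step 3: the reduced equation.** Let $R_0=y-f_0$, so that $|R_0|\le2$. On the sublevel set, $|f_k|\le C'\zeta^{k/2}$. Differentiating $\Phi_k$ in $v$ gives
$$\big|\dot v_i-\nabla\langle R_0,\Phi\rangle(v_i)\big|\le C'\sum_{k=1}^{p-1}\zeta^k|v_i|^{p-1-k}+\lambda p\big(|v_i|+\sqrt\zeta\big)^q|v_i| .$$
Here $C'$ depends on $p$, $m$ and a bound for the neurons on the sublevel set. In case (a) this bound is independent of $d$, because $\sum_i|\theta_i|^{2p}\le|f|^2\le9$.

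Suppose that $|v_i|\ge\sigma\varepsilon$. Then $\zeta/|v_i|\le2pmd\varepsilon/\sigma$ and $\sqrt\zeta/|v_i|\le\sqrt{2pmd}/\sigma$. The error above is thus at most $\sigma|v_i|^{p-1}$ once $\lambda d^{q/2}$ and $d\varepsilon$ are small enough. Therefore $\varepsilon^{-1}v_i(\varepsilon^{-q}t)$ is a $\sigma$-solution for $R_0$ in slow time.

**Step 4: conclusion.** By Proposition 4, on one interval $\varepsilon^{-q}[t_{j-1},t_j]$ the trajectory is within $o(1)$ of a critical point $\bar\Theta$. Let $\bar R$ be its residual. Proposition 3 and Steps 1–3 show that $\langle\bar R,\Phi(\omega)\rangle<\rho$ for all unit parameters $\omega$ of the reduced model. Euler's identity gives $\langle\bar R,y-\bar R\rangle=\lambda\sum_i|\bar\theta_i|^p$. Hence
$$L(\bar\Theta)\le|\bar R|^2+\lambda\sum_i|\bar\theta_i|^p=\langle\bar R,y\rangle\le\rho N=\eta^2/4 .$$
For small $\varepsilon$, it follows that $L(\Theta(\varepsilon^{-q}))\le\eta^2/2$. This proves (4).

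In case (a), all neurons stay in the span of $V$ and $\xi_1,\dots,\xi_m$. We may thus apply Proposition 4 in $\mathbb R^{r+m}$, where the objective is determined up to isometry by the Gram matrix. This makes $\varepsilon_0$ independent of $d$. Finally, if $\eta^2/2$ is below every positive critical value of the reduced model, the limit has zero loss. ∎

**Remark 1.** Theorem 2 needs $m=O_{p,r,\eta}(\log(2/\delta))$ components for failure probability $\delta$. Lazy training needs a number polynomial in $d$, and the bound for the altered algorithm of [16] grows with $\log d$. In case (b), the same width works for arbitrarily small $\lambda>0$.

## Appendix A Global Convergence without Coercivity

Throughout this appendix, $\lambda=0$ and $\Phi$ is $C^2$. Parameters may now diverge, so Proposition 4 is unavailable. We replace it by a statement about time averages. We then prove a blow-up estimate that tolerates short, large excursions of the residual.

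For parameters of any width and any $R\in\mathbb R^n$, let
$$\delta(\Theta,R)=\sum_i|\theta_i|\,|\nabla E_R(\theta_i)| .$$
Let $\mathcal Z$ be the set of limits of pairs $(f(\Theta_k),R_k)$ with $\delta(\Theta_k,R_k)\to0$, and put
$$Z_y=\{R:(y-R,R)\in\mathcal Z\}.$$
The terms of $\delta$ are homogeneous of degree $p$. As in Proposition 1, width $n+1$ therefore suffices in the definition, and $\mathcal Z$ is semialgebraic. Euler's identity gives $\langle R,f\rangle=0$ on $\mathcal Z$.

The next proposition is modeled on the theorem of Kurdyka, Orro and Simon [12] on asymptotic critical values.

**Proposition 5 (limiting residuals).** For almost every $y$, the set $Z_y$ is finite and its elements have distinct norms.

*Proof.* We claim that $\langle R,f'\rangle=0$ along every $C^1$ semialgebraic curve $(f(s),R(s))$ in $\mathcal Z$. For $0<\nu<1$, choose semialgebraically in $(s,\nu)$ a vector $\tilde R$, weights $c_j\ge0$ and directions $\omega_j\in\mathbb S$, $1\le j\le n+1$, such that
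$$|\tilde f-f(s)|+|\tilde R-R(s)|+\sum_jc_j|\nabla E_{\tilde R}(\omega_j)|<\nu,\qquad\tilde f=\sum_jc_j\Phi(\omega_j).$$
By cell decomposition, all but finitely many $s$ are interior to a compact interval $I$ such that these choices are $C^1$ on $I\times(0,\nu_0)$ for some $\nu_0>0$.

The function $\nu\mapsto\max_Ic_j$ is semialgebraic, so it is at most $\nu^{-k}$ for some $k$ and all small $\nu$. Every coordinate has boundedly many intervals of monotonicity in $s$. Euler's identity gives $c_j|E_{\tilde R}(\omega_j)|\le\nu$, and hence $(c_j+\nu)|E_{\tilde R}(\omega_j)|\le C\nu$. Therefore
$$\int_I|\langle\tilde R,\partial_s\tilde f\rangle|\,ds\le C\nu\sum_j\int_I\big(|\partial_s\log(c_j+\nu)|+|\partial_s\omega_j|\big)\,ds\le C\nu\log(1/\nu).$$
The variation of $\tilde f$ on $I$ is bounded, so replacing $\tilde R$ by $R$ costs $O(\nu)$. Integrating by parts and letting $\nu\to0$ gives $\int_I\langle R,f'\rangle\,ds=0$. The same holds on every subinterval, which proves the claim.

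With $y=f+R$, the claim reads
$$\tfrac{d}{ds}\tfrac12|R|^2=\langle R,y'\rangle.\tag{6}$$
For fixed $y$, the norm is thus constant on each component of $Z_y$, and it takes finitely many values.

Consider the semialgebraic set of $y$ for which $Z_y$ has two distinct elements of equal norm. If its measure were positive, we could choose such elements as $C^1$ functions $R_1(y),R_2(y)$ on an open set. Then (6) would give
$$R_1=\nabla\tfrac12|R_1|^2=\nabla\tfrac12|R_2|^2=R_2,$$
a contradiction. ∎

Fix such a $y$, and put $Y=|y|+1$ and $L_0=Y^2/2$. From now on we use the slow time of (3).

**Proposition 6 (plateau on average).** Suppose that
$$L(0)\le L_0,\qquad\varepsilon^p\sum_i|\xi_i|^2\le1.\tag{7}$$
For every $\sigma>0$ there are $b>1$ and $J$, depending only on $\Phi,y,\sigma$, with the following property. For each $T_0\ge1$, some $T\in\{T_0b,\dots,T_0b^J\}$ and some $\bar R\in Z_y$ satisfy
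$$\frac1T\int_0^T|R-\bar R|\,dt\le\sigma,\qquad\big|L(T)-\tfrac12|\bar R|^2\big|\le\sigma .$$
Moreover, $\lim_{t\to\infty}L(t)\in\{\frac12|R|^2:R\in Z_y\}$.

*Proof.* By (3), $\varepsilon^p\sum_i|x_i(t)|^2\le2+2tL_0$. Along the flow, $\delta=\varepsilon^p\sum_i|x_i||\dot x_i|$, so $\delta^2\le(2+2tL_0)|\dot L|$. One of the listed times satisfies $L(T/b)-L(T)\le L_0/J$. For this time,
$$\frac1T\int_{T/b}^T\delta^2\,dt\le C/J .$$

The residual is bounded. By the definition of $Z_y$, for each $\sigma'>0$ there is thus $\delta_0>0$, independent of the width, such that $\delta\le\delta_0$ implies $\operatorname{dist}(R,Z_y)\le\sigma'$. The times in $[T/b,T]$ with $\delta\le\delta_0$ fill $[0,T]$ except for a fraction $1/b+C/(J\delta_0^2)$.

The elements of $Z_y$ have distinct norms, and $L$ varies by at most $L_0/J$ over these times. For small $\sigma'$ and large $J$, the nearby element $\bar R$ is therefore the same at all of them. Choosing $\sigma'$ small, and then $b$ and $J$ large, proves both estimates. The last assertion follows by letting $T_0\to\infty$ and then $\sigma\to0$. ∎

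An excursion of the residual could interrupt any single blow-up. We show that it cannot interrupt many of them, because their blow-up times are spread out. The proof uses a two-sided blow-up rate, as does the final-stage analysis of [3].

**Proposition 7 (blow up on average).** Let $e^*=\max_{\mathbb S}E_{\bar R}>0$ and $\kappa\in(0,1)$. There are $\sigma,c,C>0$ with the following property. Let $\mathcal R$ be the set of continuous paths on $[0,1]$ with $|R|\le Y$ and $\int_0^1|R-\bar R|\le\sigma$. For every $R\in\mathcal R$ and $0<h<1/16$, there is an open set $A_R\subset\{|x|\le C\}$ of volume at least $ch^\kappa$ such that
$$\tilde R\in\mathcal R,\qquad\sup_t\Big|\int_0^t(\tilde R-R)\Big|\le ch^{1+\kappa},\qquad\dot{\tilde x}=\nabla E_{\tilde R}(\tilde x)\text{ on }[0,1],\qquad\tilde x(0)\in A_R$$
imply $\int_0^1|\dot{\tilde x}|^2\,dt\ge ch^{-p/q}$.

*Proof.* Put $g=|R-\bar R|$, $e=E_{\bar R}/e^*$, $\omega=x/|x|$ and $u(x)=1/(pqe^*|x|^q)$. Along $\dot x=\nabla E_R(x)$,
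$$\dot u=-e(\omega)+O(g),\qquad\dot\omega=\frac{\nabla_{\mathbb S}e(\omega)+O(g)}{pq\,u}.\tag{8}$$
We choose small constants $\eta$, $\gamma$, $c_0$ in this order. In particular, $\eta<1/10$, and $[1-\eta,1)$ contains no critical value of $e|_{\mathbb S}$. Set $\sigma=\gamma/12$ and $U=\{\omega\in\mathbb S:e(\omega)>1-\eta/2\}$.

**Step 1: good times.** By the Hardy–Littlewood maximal inequality, the set
$$G=\Big\{\tau\in[\tfrac12,1]:\int_t^\tau g\le\gamma(\tau-t)\text{ for all }t\in[0,\tau]\Big\}$$
has measure at least $1/4$. Fix $\tau\in G$. In the logarithmic time $s=\log\frac\tau{\tau-t}$, summing over unit intervals gives
$$\int_{s_1}^{s_2}g\,ds\le3\gamma(s_2-s_1+1).\tag{9}$$

**Step 2: solutions that blow up at $\tau$.** Say that a solution is *in the window* while $\Delta:=u-(\tau-t)$ satisfies $|\Delta|<(\tau-t)/2$. Consider a solution with $\omega(0)\in U$ that has been in the window since time zero. By (8),
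$$\frac{d}{ds}e(\omega)\ge c|\nabla_{\mathbb S}e(\omega)|^2-Cg.$$
On the band $\{1-\eta\le e\le1-\eta/2\}$, the first term is at least some $c_\eta>0$. A downward crossing of the band during $[s_1,s_2]$ would give
$$-\eta/2\ge c_\eta(s_2-s_1)-3C\gamma(s_2-s_1+1),$$
which is false for small $\gamma$. Hence $e(\omega)\ge1-\eta$. By (8), as long as the solution is in the window,
$$|\Delta(t')-\Delta(t)|\le(\eta+C\gamma)(\tau-t)\le2\eta(\tau-t)\qquad(t<t').\tag{10}$$

Fix $\omega(0)=\omega_0\in U$, and vary $u(0)$ in $(\tau/2,3\tau/2)$. For each sign, consider the values of $u(0)$ for which $\pm\Delta>(\tau-t)/4$ at some time before the solution leaves the window. These two sets are open and nonempty, and they are disjoint by (10). Some value therefore belongs to neither.

The corresponding solution $x=x_{\tau,\omega_0}$ stays in the window on $[0,\tau)$. Letting $t'\to\tau$ in (10) gives
$$|u(x(t))-(\tau-t)|\le2\eta(\tau-t),\qquad e(\omega(t))\ge1-\eta .\tag{11}$$
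In particular, $|x(t)|$ is comparable to $(\tau-t)^{-1/q}$.

**Step 3: nearby solutions.** At a maximizer $\omega^*$ of $e$ on $\mathbb S$, homogeneity gives $\nabla^2E_{\bar R}(\omega^*)\,\omega^*=p(p-1)e^*\omega^*$. On the orthogonal complement of $\omega^*$, the Hessian is at most $pe^*$. Its largest eigenvalue is thus $p(p-1)e^*$. By (11) and continuity, for small $\eta$,
$$\lambda_{\max}\big(\nabla^2E_{R(t)}(v)\big)\le H(t):=\frac{1+1/q+\kappa/2+Cg(t)}{\tau-t}\qquad\text{if }|v-x(t)|\le\eta|x(t)| .$$
By (9), for small $\gamma$,
$$\exp\int_{t'}^tH\le2\Big(\frac{\tau-t'}{\tau-t}\Big)^{1+1/q+\kappa}.\tag{12}$$

Let $\nu=c_0h^{1+\kappa}$. Suppose that $\tilde x$ solves the equation with residual $\tilde R$, that $|\tilde x(0)-x(0)|\le\nu$, and that $P(t)=\int_0^t(\tilde R-R)$ satisfies $|P|\le\nu$. Put $\hat x=\tilde x-\nabla E_{P(t)}(\tilde x)$. While $t\le\tau-h$ and $|\tilde x-x|\le\eta|x|/2$, we have
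$$|\hat x-\tilde x|\le C\nu|x|^{q+1}\le Cc_0|x|$$
and
$$\dot{\hat x}=\nabla E_R(\tilde x)-\nabla^2E_P(\tilde x)\,\dot{\tilde x}=\nabla E_R(\hat x)+O(\nu|x|^{2q+1}).$$
Consequently,
$$\frac d{dt}|\hat x-x|\le H|\hat x-x|+C\nu(\tau-t)^{-2-1/q}.$$
Grönwall's inequality and (12) give
$$|\hat x-x|\le C\nu(\tau-t)^{-1-1/q-\kappa}\Big(1+\int_0^\tau(\tau-t')^{\kappa-1}dt'\Big)\le Cc_0|x| .$$
For small $c_0$, the bound $|\tilde x-x|\le\eta|x|/2$ therefore persists up to time $\tau-h$. For small $\eta$, (11) then yields
$$\tfrac34(\tau-t)\le u(\tilde x(t))\le\tfrac54(\tau-t)\qquad(0\le t\le\tau-h).\tag{13}$$
Between the times $\tau-4h$ and $\tau-h$, the norm $|\tilde x|$ thus increases by at least $ch^{-1/q}$. By Cauchy–Schwarz, $\int|\dot{\tilde x}|^2\ge ch^{-2/q-1}=ch^{-p/q}$.

**Step 4: volume.** Let $A_R$ be the union of the open balls of radius $\nu$ around the points $x_{\tau,\omega_0}(0)$, for $\tau\in G$ and $\omega_0\in U$. Two such balls with $\tau'\ge\tau+2h$ are disjoint. Indeed, by (13) with $\tilde R=R$, a solution starting in both would satisfy $9h/4\le u\le5h/4$ at time $\tau-h$.

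The set $G$ contains at least $1/(16h)$ points at mutual distance at least $2h$. Each ray with direction in $U$ therefore meets $A_R$ in length at least $\nu/(8h)$. For small $c_0$, the set $A_R$ lies in a fixed annulus. Integration in polar coordinates gives volume at least $ch^\kappa$. ∎

We can now combine these propositions.

**Theorem 3 (no penalty).** Let $\Phi$ be $C^2$, let $\lambda=0$, and let $\varepsilon=m^{-\beta}$ with
$$\frac1p<\beta<\frac1p+\frac1{p-2}.$$
For almost every $y\in\mathbb R^n$, the probability that $\lim_{t\to\infty}L(\Theta(t))=L^*$ tends to one as $m\to\infty$.

*Proof.* Take $y$ as in Proposition 5. Since $m\varepsilon^p\to0$, condition (7) holds with probability tending to one. The upper bound on $\beta$ allows us to choose $\kappa\in(0,1)$ with
$$a:=1-p\beta+\frac{p/q-\kappa}{1+3\kappa}>0.$$
Put $h=m^{-1/(1+3\kappa)}$. Choose $\sigma$ small enough for Proposition 7 at each $\bar R\in Z_y$ with $\max_{\mathbb S}E_{\bar R}>0$, and smaller than every gap between the values $\frac12|R|^2$, $R\in Z_y$. Take $b$ and $J$ from Proposition 6, with $T_0=1$.

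The residual depends on the initialization, so we need an estimate that is uniform over residual paths. Fix such an $\bar R$ and a time $T\in\{b,\dots,b^J\}$. The primitives of paths in $\mathcal R$ are $Y$-Lipschitz and start at zero. Rounding them on a grid gives a subset $\mathcal R_0\subset\mathcal R$, of cardinality at most $\exp(Ch^{-1-\kappa})$, whose primitives approximate all the others to within the tolerance of Proposition 7.

For each $R\in\mathcal R_0$, the event $T^{1/q}\xi_i\in A_R$ has probability at least $ch^\kappa$. Also $mh^\kappa=h^{-1-2\kappa}$. Chernoff's inequality and a union bound show that, with probability tending to one, every set $A_R$ with $R\in\mathcal R_0$ contains at least $cmh^\kappa$ of the points $T^{1/q}\xi_i$. This holds simultaneously for the finitely many pairs $(\bar R,T)$.

Now let $(\bar R,T)$ be the pair that Proposition 6 provides for the actual trajectory. Suppose that $\max_{\mathbb S}E_{\bar R}>0$. The curves $T^{1/q}x_i(Tt)$ solve the neuron equation on $[0,1]$ with residual $R(Tt)\in\mathcal R$. Proposition 7 and (3) give
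$$L_0\ge\varepsilon^p\sum_i\int_0^T|\dot x_i|^2\,dt\ge c\,\varepsilon^pm\,h^{\kappa-p/q}=c\,m^a .$$
This is false for large $m$. Hence $E_{\bar R}\le0$.

Since $\langle\bar R,y-\bar R\rangle=0$, every network output $f^\circ$ satisfies
$$\tfrac12|y-f^\circ|^2\ge\langle\bar R,y-f^\circ\rangle-\tfrac12|\bar R|^2\ge\tfrac12|\bar R|^2 .$$
Thus $\frac12|\bar R|^2\le L^*$. By Proposition 6, the limiting loss belongs to $\{\frac12|R|^2:R\in Z_y\}$ and is at most $\frac12|\bar R|^2+\sigma$. By the choice of $\sigma$, it is at most $\frac12|\bar R|^2$, and so it equals $L^*$. ∎

**Remark 2.** For $p=3$ the range is $1/3<\beta<4/3$, which includes $\varepsilon=m^{-1/2}$ and $\varepsilon=m^{-1}$. Without Assumption 2, we have not proved convergence at smaller scales or for the exceptional targets, which may include tensors of exactly low rank.

## References

[1] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

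[2] E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

[3] Z.-A. Chen and T. Luo. On the dynamics of three-layer neural networks: initial condensation. arXiv:2402.15958, 2024.

[4] L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[5] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] R. Ge, Y. Ren, X. Wang and M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. NeurIPS, 2021.

[8] B. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.

[9] A. Kumar and J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121, 2024.

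[10] D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. NeurIPS, 2025.

[11] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

[12] K. Kurdyka, P. Orro and S. Simon. Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* 56, 2000.

[13] T. Luo, Z.-Q. J. Xu, Z. Ma and Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. *JMLR* 22, 2021.

[14] R. Petit, C. Poon and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

[15] N. Razin, A. Maman and N. Cohen. Implicit regularization in tensor factorization. ICML, 2021.

[16] X. Wang, C. Wu, J. D. Lee, T. Ma and R. Ge. Beyond lazy training for over-parameterized tensor decomposition. NeurIPS, 2020. arXiv:2010.11356.

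[17] D. Yarotsky, E. Golikov and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.
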